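# Quantum bandits with logarithmic minimax regret for mixed states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear bandits whose rewards come from measuring copies of an unknown $d$-dimensional quantum state. Polylogarithmic regret has so far required a pure state, for which the noise vanishes at the best action. We remove this requirement by giving the learner one qubit of memory, which selects between two nearby measurements in superposition. Each copy is still measured once and every reward is classical. For rank-one projectors and states with a constant spectral gap, the minimax regret is $\Theta(d^2\log(1+T/d^2))$ with one qubit, and $\Theta(d\log T)$ for large $T$ with unrestricted memory. For online tomography of arbitrary rank-$r$ states, the minimax cumulative infidelity is $\Theta(dr\log T)$ for large $T$, which matches collective measurements on all past copies. Without quantum memory both problems have regret $\Omega(\sqrt T)$ on mixed states.

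## 1 Introduction

**Background.** In a multi-armed quantum bandit [1], a learner receives one copy of an unknown state $\rho$ per round, measures an observable of its choice, and collects the outcome as a reward. The mean reward is linear in $\rho$. For a qubit and rank-one projectors, this is a linear bandit on the sphere. Actions near the optimum reveal little about its location, and this tension normally forces regret of order $\sqrt T$.

Lumbreras and Tomamichel [2] showed that the barrier disappears if the noise vanishes at the optimum, obtaining regret $O(d^4\log^3T)$. Their motivation was to learn a quantum state without regret. For pure states, later work gave $O(\log^2T)$ for qubits and a lower bound $\Omega(d\log(T/d))$ [3], and then $O(d^3\log^2T)$ in every dimension [4]. A recent report [5] settles the dimension dependence in that model, where $t$ rank-one tests leave infidelity $\Omega(d^2/t)$.

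These upper bounds all need vanishing noise. Any constant amount of added noise restores the $\sqrt T$ rate [2, Appendix D], and so do mixed states [1]. We ask whether mixed states can nevertheless be learned with logarithmic regret.

**Our model and main result.** We keep the actions and rewards of a quantum bandit, but let the learner store its choice of action in a quantum register that persists between rounds. We consider two problems.

- In the *projector bandit* of [1], the learner tests each copy with a rank-one projector.
- In the *tomography bandit*, it announces an estimate $\sigma_t$ and must measure the copy in an eigenbasis of $\sigma_t$. It pays the infidelity of $\sigma_t$, as in [3, 4], or the relative entropy $D(\rho\|\sigma_t)$, which quantifies dissipation in state-agnostic work extraction [6].

**Theorem 1 (main result, informal version).**

1. *For the projector bandit over states with spectral gap at least a constant $\Delta\in(0,1)$, the minimax regret with one qubit of memory is $\Theta(d^2\log(1+T/d^2))$. With unrestricted memory it is $\Theta(d\log T)$ for $T$ large in terms of $d$.*
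2. *For the tomography bandit over all states of rank at most $r$, and $T$ large in terms of $d$, the minimax cumulative infidelity is $\Theta(dr\log T)$ and the minimax dissipation is $\Theta(dr\log^2T)$. One qubit achieves both up to a factor $O(d^2)$.*
3. *Without quantum memory between rounds, these quantities are $\Omega(\sqrt T)$ in part 1, and in part 2 for every $r\ge2$.*

Part 2 makes no assumption on the spectrum and includes $r=d$. It corresponds to infidelity $dr/t$ at time $t$, the optimal rate for collective measurements on $t$ stored copies [7, 8, 9]. Exploiting every copy as it arrives therefore costs only a constant factor asymptotically. In part 1 a gap is needed, since a gap of order $T^{-1/2}$ forces regret $\sqrt T$ even with full information.

Logarithmic regret is known when the learner can call a unitary that prepares the reward, together with its inverse [10]. That advantage comes from estimating means quadratically faster. Our learner has only copies of $\rho$, and its estimates converge at the ordinary statistical rate. For best-arm identification with inaccessible classical reward randomness, superposed queries are known not to help [11].

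**Technical challenges.** The algorithm of [2] plays pairs of actions $a^\pm$ on either side of its estimate. We play such a pair in superposition. If the actions are $\eta$ apart, one round rotates the control qubit by $\eta$ times an off-diagonal entry of $\rho$. The dephasing and the extra regret are only $O(\eta^2)$. Over $n$ rounds with $\eta=n^{-1/2}$, we can therefore estimate this entry to precision $n^{-1/2}$ at *constant* total cost.

The underlying effect is known in physics. A measurement induces a Berry phase on the system that sets its direction [12], and a quantum gyroscope drifts toward the polarization of the spins it measures [13]. A first-order signal with second-order damage also underlies gentle tomography [14] and density matrix exponentiation [15]. Our contribution is to turn the effect into optimal regret bounds.

The main difficulty is reaching the rate $dr/t$. We must read about $d^2$ phases at once, although the rotations that generate them do not commute, and each must be read at a precision adapted to the unknown eigenvalues. We control the interference with a weighted power series and then suppress the noise on the kernel of $\rho$ by spectral thresholding.

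## 2 Notation and model

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $M_+$ for the positive part of $M$. The symbols $C$, $\lesssim$ and $\asymp$ involve only universal constants. Let
$$F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2,\qquad H(\rho,\sigma)=\|\sqrt\rho-\sqrt\sigma\|_2,\qquad D(\rho\|\sigma)=\operatorname{Tr}\rho(\log\rho-\log\sigma).$$
For unit vectors, $\delta(a,b)=(1-|\langle a|b\rangle|^2)^{1/2}$ is the trace distance. A projective measurement $(\Pi_x)$ defines the pinching $\mathcal P(X)=\sum_x\Pi_xX\Pi_x$. We use three groups of standard facts [16, 17].

- **(F1)** For states, $H^2/2\le1-F\le\min\{H^2,D\}$ and $\frac12\|\rho-\sigma\|_2^2\le\frac14\|\rho-\sigma\|_1^2\le1-F$.
- **(F2)** For positive semidefinite matrices, $H(A,A')^2\le\|A-A'\|_1$. Pinching does not increase $H$, and $\rho\preceq d\,\mathcal P(\rho)$.
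- **(F3)** If $f$ is $L$-Lipschitz and $X,Y$ are Hermitian, then $\|f(X)-f(Y)\|_2\le L\|X-Y\|_2$.

An action $a$ specifies a projective measurement $(\Pi_{a,x})_x$ on $\mathbb C^d$, where $d\ge2$.

In the **projector bandit**, $a$ is a unit vector, $\Pi_{a,1}=|a\rangle\langle a|$, $\Pi_{a,0}=I-\Pi_{a,1}$, and the reward is the outcome $x$. We set
$$g(a)=\lambda_{\max}(\rho)-\langle a|\rho|a\rangle,\qquad \operatorname{Regret}(T)=\sum_{t=1}^Tg(a_t).$$
The *gap* of $\rho$ is the difference between its two largest distinct eigenvalues, or $1$ if there is only one. The top eigenvalue may be degenerate.

In the **tomography bandit**, an action is a state $\sigma$ with an ordered eigenbasis, in which the copy is measured. The reward is the logarithm of the eigenvalue of $\sigma$ selected by the outcome. The regret and the cumulative infidelity are
$$\operatorname{Diss}(T)=\sum_{t=1}^TD(\rho\|\sigma_t),\qquad \operatorname{Infid}(T)=\sum_{t=1}^T\big(1-F(\rho,\sigma_t)\big).$$
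The infidelity also controls the disturbance of the copies. Since $\mathcal P(\sigma)=\sigma$, (F1) and (F2) give $1-F(\rho,\mathcal P(\rho))\le8(1-F(\rho,\sigma))$.

A **learner** has a random seed, a classical record and a finite-dimensional quantum memory. In each round it uses the seed and the record to list actions $(a_s)$, indexed by the basis of a control register in its memory. In the tomography bandit the listed states share their ordered eigenvalues. The projective measurement
$$\Big(\sum_s|s\rangle\langle s|\otimes\Pi_{a_s,x}\Big)_x$$
is applied to the control and a fresh copy of $\rho$. The outcome $x$ is recorded and the copy is discarded. Between rounds the learner may apply any instrument with finitely many outcomes to its memory.

The action $a_t$ has the law of $a_s$ if the control were read just before round $t$. The projectors are block diagonal in $s$, so the expected reward actually collected is the mean reward of $a_t$. Lists of length one recover the usual bandit model.

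A learner is *memoryless* if it keeps no quantum system between rounds. It may still use superpositions within a round. A learner for the projector bandit has *width* $m$ if each list spans at most $m+1$ dimensions. A one-qubit learner has width $1$, and every learner has width $d-1$.

## 3 Geometric phase estimator and error bound

Averaged over the outcome, one round multiplies the entry $|s\rangle\langle s'|$ of the control by
$$z(s,s')=\sum_x\operatorname{Tr}(\rho\,\Pi_{a_{s'},x}\Pi_{a_s,x}).\tag{1}$$
We have $z(s,s)=1$ and, by Cauchy–Schwarz, $|z(s,s')|\le1$.

**Lemma 2.** *Let $b,u$ be orthonormal and $a_\pm=\cos\alpha\,b\pm\sin\alpha\,u$. In the projector bandit,*
$$z(+,-)=1-\sin^2(2\alpha)\big(\langle b|\rho|b\rangle+\langle u|\rho|u\rangle\big)+\mathrm i\sin(4\alpha)\operatorname{Im}\langle u|\rho|b\rangle .$$

A *run* of length $L$ prepares the control qubits in the uniform superposition of all sign vectors $s$, plays a fixed list $L$ times, and then measures every qubit. In each round of a run the action has the law of $a_s$ for uniform $s$.

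Fix a qubit $l$, and let $s^\pm$ be $s$ with its $l$-th sign set to $\pm$. The final off-diagonal entry of this qubit is $w_L/2$, where $w_L=\mathbb E_s\,z(s^+,s^-)^L$. A Pauli measurement therefore returns a random sign with mean $\operatorname{Re}w_L$ or $\operatorname{Im}w_L$, as we choose.

The next lemma is a form of robust phase estimation [18, 19]. Both lemmas are proved in Appendix A.

**Lemma 3.** *For every $n$ there is a schedule $\mathsf{PE}(n)$ of runs, of total length at most $n$, that returns an estimate $\hat\phi$ for each control qubit with the following property. If $|\phi|\le1$ and $|z(s^+,s^-)-e^{\mathrm i\phi}|\le\gamma$ for all $s$, then*
$$|\hat\phi-\phi|\le32\gamma+\xi/n,\qquad\text{where }\xi\ge0\text{ and }\mathbb E\,\xi^4\lesssim1 .$$

We pad $\mathsf{PE}(n)$ to exactly $n$ rounds by playing the current estimate.

## 4 Algorithms for mixed states: PhaseBandit and PhaseTomography

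Both algorithms work in epochs of doubling length and use $m$ qubits.

**Algorithm 1: PhaseBandit.** The inputs are $T$, $\Delta$ and $1\le m\le d-1$.

Play $n_*=\lceil Cd(d+\log T)/\Delta^2\rceil$ Haar-random actions, with outcomes $x_t$, and set
$$\hat\rho=\frac{d(d+1)}{n_*}\sum_{t\le n_*}x_t|a_t\rangle\langle a_t|-I.$$
Choose any unit vector $a$. For $j=0,1,\dots$, put $n=n_j=64d\,2^j$ and $\eta=n^{-1/2}$, and do the following.

1. Play $a$ for $n$ rounds. Let $\hat\mu$ be the average reward.
2. Choose an orthonormal basis $(e_i)$ of $a^\perp$. Split each of the families $(e_i)$ and $(\mathrm ie_i)$ into $\lceil(d-1)/m\rceil$ groups of size at most $m$. For each group $u_1,\dots,u_k$, run $\mathsf{PE}(n)$ with
$$a_s=\frac{a+\eta\sum_ls_lu_l}{\sqrt{1+k\eta^2}}.$$
Set $\hat y_{u_l}=\hat\phi_l/\kappa$, where $\nu^2=1+(k-1)\eta^2$, $\tan\alpha=\eta/\nu$ and $\kappa=\sin(4\alpha)/\nu$.
3. Let $\hat h=\sum_i(\mathrm i\hat y_{e_i}-\hat y_{\mathrm ie_i})e_i$ and $Q=I-|a\rangle\langle a|$. Replace $a$ by a top eigenvector $a'$ of
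$$M=Q\big(\hat\rho-\tfrac\Delta8I\big)Q+\hat\mu|a\rangle\langle a|+|\hat h\rangle\langle a|+|a\rangle\langle\hat h|.$$

**Algorithm 2: PhaseTomography.** The input is $1\le m\le d^2$.

Let $B=C_0d^8$ for a large universal constant $C_0$, and start from $\sigma=I/d$. For $j=0,1,\dots$, put $n=n_j=2^j$, let $(e_i)$ be an eigenbasis of $\sigma$, and do the following.

1. Play $\sigma$ for $n$ rounds. Let $N_i$ count outcome $i$, and set $q_i=(N_i+B)/n$.
2. For each $l=(i,k,u)$ with $i<k$ and $u\in\{e_k,\mathrm ie_k\}$, define
$$K_l=|u\rangle\langle e_i|-|e_i\rangle\langle u|,\qquad \eta_l=\eta_{ik}=\big(n(q_i+q_k)\big)^{-1/2}.$$
Split these indices into $\lceil d(d-1)/m\rceil$ groups of size at most $m$. For each group, put $S=\sum_ls_l\eta_lK_l$ and run $\mathsf{PE}(n)$ with the states $e^S\sigma e^{-S}$ and the bases $(e^Se_i)$. Let $\hat y_l$ be $\hat\phi_l/(4\eta_l)$, clipped to $[-1,1]$.
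3. Form the Hermitian matrix $M$ with $M_{ii}=N_i/n$ and $M_{ki}=\mathrm i\hat y_{(i,k,e_k)}-\hat y_{(i,k,\mathrm ie_k)}$.
4. With $\lambda=B^2/n$ and $f(x)=\min\{|x|,\,2(|x|-\sqrt\lambda)_+\}$, replace $\sigma$ by
$$\sigma'=\frac{A}{\operatorname{Tr}A},\qquad A=f\big(\sqrt{M_+}\big)^2+\frac In.$$

Algorithm 2 needs neither the horizon nor the rank. Adapting to an estimated eigenbasis is a standard route to infidelity guarantees [20, 21]. The difference here is that the off-diagonal entries are obtained while the measurement stays close to that basis.

## 5 Actions and error analysis of one epoch

Each epoch contracts the error and uses only actions of small regret. The bounds hold from every starting point, so a bad epoch needs no special treatment. Expectations in this section are conditional on the start of the epoch.

**Theorem 4.** *Suppose that $\rho$ has gap at least $\Delta$ and $\|\hat\rho-\rho\|\le\Delta/16$. An epoch of Algorithm 1, and every round $t$ in it, satisfy*
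$$\mathbb E\,g(a')\le\frac{g(a)}4+\frac{Cd}{\Delta n},\qquad \mathbb E\,g(a_t)\le g(a)+\frac mn.$$

**Theorem 5.** *Let $\rho$ have rank at most $r$, and let $b(n)$ be the sum of its eigenvalues smaller than $4B^2/n$. An epoch of Algorithm 2, and every round $t$ in it, satisfy*
$$\mathbb E\,H(\rho,\sigma')^2\le\frac{H(\rho,\sigma)^2}4+C\Big(\frac{dr}n+b(n)\Big),\qquad \mathbb E\,H(\rho,\sigma_t)^2\lesssim H(\rho,\sigma)^2+\frac{dr}n.$$

*Proof sketch.* In Algorithm 1 the phases and $\hat\mu$ estimate $\rho a$ with squared error $O(d/n)$. The remaining block of $\rho$ is known only coarsely. We underestimate it, so that up to noise $M$ is a lower bound on $\rho$ that is exact at $a$. Maximizing this lower bound gives the contraction.

In Algorithm 2 the statistical error of $M_{ik}$ is of order $\sqrt{(q_i+q_k)/n}$. The other qubits add a bias that is a small multiple of the previous error. It follows that $M$ is close to $(\sqrt\rho+G')^2$, where $G'$ has roughly $dr$ entries of size $n^{-1/2}$. The threshold suppresses the remainder. Appendix B has the full proofs. ∎

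## 6 Regret analysis

**Theorem 6.** *For every state with gap at least $\Delta$, Algorithm 1 has width $m$ and satisfies*
$$\mathbb E\operatorname{Regret}(T)\lesssim\frac{d^2}{m\Delta}\log\Big(2+\frac{mT}{d^2}\Big)+\frac{d(d+\log T)}{\Delta^2}.$$

**Theorem 7.** *For every state of rank at most $r$ and every $T$, Algorithm 2 satisfies*
$$\mathbb E\operatorname{Infid}(T)\lesssim\frac{d^3r}m\log T+d^{19},\qquad \mathbb E\operatorname{Diss}(T)\lesssim\Big(\frac{d^3r}m\log T+d^{19}\Big)\log(dT).$$
*Moreover, $\limsup_{t\to\infty}t\,\mathbb E[1-F(\rho,\sigma_t)]\lesssim d^3r/m$.*

*Proof sketch.* Past errors shrink by a factor of four per epoch, while the epochs only double in length. Each of the $O(\log T)$ epochs therefore has a cost independent of its length. An eigenvalue removed by the threshold contributes a geometric series that ends once it is resolved. See Appendix C. ∎

Theorem 1 follows by taking $m=1$ or $m=d-1$ in Theorem 6 and $m=1$ or $m=d^2$ in Theorem 7, together with the lower bounds of Appendices D and E. For $T\le d^2$ in part 1 we use $\operatorname{Regret}(T)\le T$.

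**Note.** For $d=2$, let $V_T$ be the design matrix of the Bloch vectors of the actions. At constant gap, Theorem 6 gives $\lambda_{\min}(\mathbb EV_T)=O(\log T)$, while $\lambda_{\max}(\mathbb EV_T)\ge T/3$. The relation $\lambda_{\min}=\Omega(\sqrt{\lambda_{\max}})$, conjectured in [2] for classical strategies, therefore does not extend to learners with one qubit, even under constant noise.

## 7 Open problems

- Our memory is noiseless, and the longest runs last a constant fraction of an epoch. What is the minimax regret when the control qubits dephase at a given rate?
- We have not optimized the additive term $d^{19}$. Does the infidelity rate $dr/t$ hold as soon as $t\gtrsim dr$?
- The factor $d^2/m$ in Theorem 6 is optimal for width $m$, but $m$ qubits can address $2^m$ actions. The optimal dependence on an intermediate number of qubits is open, as is the optimal dimension factor for one-qubit tomography.
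- Algorithm 1 needs a lower bound on the gap. Running it with $\Delta=(\log\log T)^{-1/2}$ gives $O(\log T\log\log T)$ for every fixed state. Can the last factor be removed?

## Appendix A. Proofs of Section 3

### A.1 Proof of Lemma 2

Let $R_\pm=2|a_\pm\rangle\langle a_\pm|-I$. Then $\sum_x\Pi_{a_-,x}\Pi_{a_+,x}=(I+R_-R_+)/2$. The product $R_-R_+$ rotates the plane of $b,u$ by $-4\alpha$ and fixes its orthogonal complement. If $P$ projects onto this plane, the sum equals
$$I-\sin^2(2\alpha)P-\tfrac12\sin(4\alpha)\big(|u\rangle\langle b|-|b\rangle\langle u|\big).$$
Taking the trace against $\rho$ gives the claim. ∎

### A.2 Proof of Lemma 3

If $n<2^{11}$, return $0$. Otherwise let $K$ be the largest integer with $2^{K+11}\le n$. At level $k=0,\dots,K$, make $256(K-k+1)$ runs of length $2^k$ for each of the two Pauli measurements. The total length is at most $2^{K+11}$.

Let $\hat w_k$ be the empirical estimate of $w_{2^k}$. Put $\phi_{-1}=0$, and let $\phi_k$ be the solution of $e^{\mathrm i2^k\phi_k}=\hat w_k/|\hat w_k|$ nearest to $\phi_{k-1}$. If $\hat w_k=0$, keep $\phi_{k-1}$. Return $\hat\phi=\phi_K$.

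Call level $k$ good if $|\hat w_k-e^{\mathrm i2^k\phi}|\le1/2$. The angular error at a good level is at most $\pi/6$. Solutions at level $k$ are $2\pi2^{-k}$ apart, so by induction $|\phi_k-\phi|\le(\pi/6)2^{-k}$ as long as all levels are good.

Let $k_*$ be the first bad level, or $K+1$ if there is none. Since always $|\phi_k-\phi_{k-1}|\le\pi2^{-k}$, we have $|\hat\phi-\phi|\le8\cdot2^{-k_*}$. If $2^{k_*}\gamma>1/4$, this is at most $32\gamma$ and we put $\xi=0$. Otherwise we put $\xi=8n2^{-k_*}$.

Because $|z|\le1$, we have $|w_L-e^{\mathrm iL\phi}|\le L\gamma$. Different runs are independent. By Hoeffding's inequality, a level with $2^k\gamma\le1/4$ is therefore bad with probability at most $4e^{-4(K-k+1)}$. Hence $\mathbb E\xi^4\lesssim\sum_{i\ge0}16^ie^{-4i}\lesssim1$. ∎

## Appendix B. Proofs of Section 5

### B.1 Proof of Theorem 4

Fix a qubit $l$, and write $u=u_l$ and $y_u=\operatorname{Im}\langle u|\rho|a\rangle$. The actions $a_{s^\pm}$ have the form of Lemma 2 with $b=(a+\eta\sum_{l'\ne l}s_{l'}u_{l'})/\nu$. We have $\alpha\le\eta\le1/8$ and $\kappa\asymp\eta$. For $\phi=\kappa y_u$, this gives
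$$|z(s^+,s^-)-e^{\mathrm i\phi}|\le\sin^2(2\alpha)+\kappa\eta\sqrt m\,\|\rho u\|+\phi^2/2\lesssim\eta^2\big(1+\sqrt m\,\|\rho u\|\big).$$
By Lemma 3, $\mathbb E(\hat y_u-y_u)^2\lesssim(1+m\|\rho u\|^2)/n$. The sum of $\|\rho u\|^2$ over all $2(d-1)$ directions is at most $2$. So $\mathbb E\|\hat h-h\|^2\lesssim d/n$, where $h=Q\rho a$. The noise matrix
$$E=(\hat\mu-\langle a|\rho|a\rangle)|a\rangle\langle a|+|\hat h-h\rangle\langle a|+|a\rangle\langle\hat h-h|$$
therefore satisfies $\mathbb E\|E\|^2\lesssim d/n$.

Put $\varepsilon=\Delta/16$. Since $M=\rho+E+Q(\hat\rho-\rho-2\varepsilon I)Q$, we have
$$\rho+E-3\varepsilon Q\preceq M\preceq\rho+E-\varepsilon Q.$$
Let $v$ be a top eigenvector of $\rho$ closest to $a$, so that $\delta(a,v)^2\le g(a)/\Delta$. From $\langle a'|M|a'\rangle\ge\langle v|M|v\rangle$ we obtain
$$\begin{aligned}g(a')&\le3\varepsilon\,\delta(a,v)^2-\varepsilon\,\delta(a,a')^2+2\|E\|\big(\delta(a,a')+\delta(a,v)\big)\\&\le4\varepsilon\,\delta(a,v)^2+2\|E\|^2/\varepsilon\\&\le g(a)/4+32\|E\|^2/\Delta.\end{aligned}$$
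This proves the first claim.

For the second, $g$ is the quadratic form of $\lambda_{\max}(\rho)I-\rho$, which lies between $0$ and $I$. Cross terms vanish on averaging over signs, so $\mathbb E_s\,g(a_s)\le g(a)+m\eta^2$. ∎

### B.2 Proof of Theorem 5

We work in the basis $(e_i)$, with pinching $\mathcal P$. Define
$$p_i=\rho_{ii},\quad \bar p_i=p_i+\frac Bn,\quad \tau=\operatorname{diag}(p),\quad\bar\tau=\operatorname{diag}(\bar p),\quad h=H(\rho,\tau),\quad \epsilon=\frac{d^2}{\sqrt B}.$$
By (F2), $h\le2H(\rho,\sigma)$. The implicit constants below do not depend on $C_0\ge1$.

Since $\sqrt\rho$ has rank at most $r$, the Eckart–Young theorem shows that the $d-r$ smallest $p_i$ sum to at most $h^2$. Therefore
$$\sum_ip_i/\bar p_i\le r+nh^2/B.\tag{2}$$

Let $\Lambda=\max_i\max\{q_i/\bar p_i,\ \bar p_i/q_i\}$. The variable $nq_i\ge1$ has mean $\mu=n\bar p_i\ge B$. Chernoff bounds give $\Pr(nq_i<\mu/2)\le e^{-\mu/8}$, and $\Pr(nq_i>x\mu)\le e^{-x\mu/8}$ for $x\ge2$. Also $\bar p_i/q_i\le\mu$ always. Summing over $i$ and using $B\ge d$ gives $\mathbb E\Lambda^6\lesssim1$.

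**Expansion of the phase.** Condition on the counts. Fix a qubit $l=(i,k,u)$ and the other signs in its group, and drop the subscript $l$. The two generators are $S^\pm=S^0\pm\eta K$.

Each $S\in\{S^0,S^+,S^-\}$ is anti-Hermitian, has zero diagonal, and has entries $|S_{vw}|\le\sqrt2\,\eta_{vw}\le B^{-1/2}$. Using $\eta_{vw}^2p_w\le\Lambda/n$ and $\rho\preceq d\tau$, we get
$$\|S\|\le\beta:=d/\sqrt B,\qquad \max\big\{\|S\sqrt\tau\|_2^2,\ \|S\sqrt\rho\|_2^2\big\}\le\chi:=2\Lambda d^3/n.\tag{3}$$

By (1),
$$z(s^+,s^-)=\operatorname{Tr}\Big(\rho\,e^{S^-}\mathcal P\big(e^{-S^-}e^{S^+}\big)e^{-S^+}\Big).$$
Expand the four exponentials. The part of degree $c$ is a combination of words $X\mathcal P(Y)X'$, where $X,Y,X'$ are monomials in $S^\pm$. The absolute values of its coefficients sum to at most $4^c/c!$.

We claim that for $c\ge2$ each word has trace against $\rho$ at most $\chi\beta^{c-2}$ in modulus. There are two cases.

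- If $X=X'=I$, the trace is $\operatorname{Tr}(\tau Y)$. Apply Cauchy–Schwarz and (3) to the first and last letters of $Y$.
- Otherwise the word has at least two factors, each a letter or a pinched nonempty monomial. Bound the first and last factors, together with $\sqrt\rho$, in Frobenius norm, and the others in operator norm. For a pinched end factor use
$$\|\sqrt\rho\,\mathcal P(Y)\|_2=\|\mathcal P(\sqrt\tau\,Y)\|_2\le\|\sqrt\tau\,Y\|_2$$
or its adjoint version.

This proves the claim. All degrees $c\ge3$ together thus contribute $O(\chi\beta)=O(\Lambda/n)$, because $B\ge d^8$.

The term of degree one is $-2\eta\operatorname{Tr}(\rho K)=\mathrm i\phi$, where $\phi=4\eta y$ and $y=\operatorname{Im}\langle u|\rho|e_i\rangle$. We have $|\phi|\le1$ and $\phi^2\le16\eta^2p_ip_k\lesssim\Lambda/n$.

Since $\mathcal P(S^\pm)=0$, the matrix of degree two is $W+\mathcal P(W)$, where
$$W=\tfrac12(S^-)^2-S^-S^++\tfrac12(S^+)^2=2\eta^2K^2-\eta[S^0,K].$$
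Its trace against $\rho$ is
$$-4\eta^2(p_i+p_k)-2\eta\operatorname{Tr}\big(S^0[K,\tau]\big)-\eta\operatorname{Tr}\big(K[\rho-\tau,S^0]\big).$$
The commutator $[K,\tau]$ has only the entries $(i,k)$ and $(k,i)$, both of modulus $|p_i-p_k|$. So the first two terms are $O(\eta^2(p_i+p_k))=O(\Lambda/n)$.

For the third term, write $\rho-\tau=(\sqrt\rho-\sqrt\tau)\sqrt\rho+\sqrt\tau(\sqrt\rho-\sqrt\tau)$. This gives $|(\rho-\tau)_{vk}|\le h(\sqrt{p_v}+\sqrt{p_k})$. Moreover,
$$\eta_{iv}\sqrt{p_v}\le\sqrt{\Lambda/n}\le\sqrt{\Lambda\bar p_k/B},\qquad\eta_{iv}\sqrt{p_k}\le\sqrt{\bar p_k/B}.$$
Hence $|S^0_{iv}(\rho-\tau)_{vk}|\lesssim h\sqrt{\Lambda\bar p_k/B}$, and likewise with $i$ and $k$ exchanged. Summing over $v$, we conclude that for all signs
$$|z(s^+,s^-)-e^{\mathrm i\phi}|\lesssim\frac\Lambda n+\eta\,dh\sqrt{\frac{\Lambda(\bar p_i+\bar p_k)}B}.\tag{4}$$

**Error of the entries.** Define the Hermitian matrix $G$ by $G_{ik}=(M-\rho)_{ik}/(\sqrt{\bar p_i}+\sqrt{\bar p_k})$. Then
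$$M=\rho+\sqrt{\bar\tau}\,G+G\sqrt{\bar\tau}.$$
Apply Lemma 3 with (4), conditionally on the counts, and use $1/(n\eta)\le\sqrt{\Lambda(\bar p_i+\bar p_k)/n}$. We obtain
$$|G_{ik}|\le\zeta_{ik}\Big(\frac1{\sqrt n}+\frac{dh}{\sqrt B}\Big),\qquad \mathbb E\zeta_{ik}^4\lesssim\mathbb E\Lambda^6\lesssim1.\tag{5}$$
This holds on the diagonal too, since $\mathbb E(N_i-np_i)^4\lesssim(n\bar p_i)^2$. With $\zeta^2=1+d^{-2}\sum_{i,k}\zeta_{ik}^2$, it follows that
$$\|G\|_2\le\zeta\,(d/\sqrt n+\epsilon h),\qquad\mathbb E\zeta^4\lesssim1.$$

Let $\mathcal I=\{i:p_i>B/n\}$. Obtain $G'$ from $G$ by deleting the entries with both indices outside $\mathcal I$. By (2), $|\mathcal I|\le2r+2nh^2/B$, so (5) gives
$$\mathbb E\|G'\|_2^2\lesssim d|\mathcal I|/n+\epsilon^2h^2\lesssim dr/n+\epsilon h^2.\tag{6}$$

**Thresholding.** Put $\rho'=(\sqrt\rho+G')^2$, $G''=G-G'$ and $R=\sqrt{\bar\tau}-\sqrt\rho$. Then
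$$M-\rho'=RG'+G'R-G'^2+\sqrt{\bar\tau}\,G''+G''\sqrt{\bar\tau}.$$
Here $\|R\|_2\le h+\sqrt{dB/n}$, and $G''$ is supported on coordinates with $\bar p_i\le2B/n$. Therefore
$$e:=\|M-\rho'\|_1\lesssim\zeta^2\Big(\frac d{\sqrt n}+\epsilon h\Big)\Big(h+\sqrt{\frac{dB}n}\Big)\lesssim\zeta^2\Big(\epsilon h^2+\frac Bn\Big).$$
The last step uses $d^{5/2}h/\sqrt n\le\epsilon h^2+d^3\sqrt B/n$ and $\sqrt B\ge d^4$.

Let $X=f(\sqrt{M_+})$. We bound $\|X-f(\sqrt{\rho'})\|_2^2$ in two ways.

- Since $\rho'\succeq0$, we have $\|M_+-M\|_1\le e$. As $f$ is $2$-Lipschitz, (F3) and (F2) give the bound $8e$.
- The map $x\mapsto f(\sqrt{x_+})$ is $\lambda^{-1/2}$-Lipschitz, so (F3) gives the bound $e^2/\lambda$.

Use the first bound if $\epsilon h^2\ge B/n$ and the second otherwise. Since $\lambda=B^2/n$,
$$\mathbb E\|X-f(\sqrt{\rho'})\|_2^2\lesssim\epsilon h^2+1/n.\tag{7}$$

Because $f$ is even, $f(\sqrt{\rho'})=f(\sqrt\rho+G')$. Also $f(x)=x$ for $x\ge2\sqrt\lambda$. Thus
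$$\|f(\sqrt{\rho'})-f(\sqrt\rho)\|_2\le2\|G'\|_2,\qquad\|f(\sqrt\rho)-\sqrt\rho\|_2^2\le b(n),\qquad\|\sqrt A-X\|_2^2\le d/n.$$
Normalizing $\sqrt A$ at most doubles its distance from the unit vector $\sqrt\rho$. Combining these bounds with (6) and (7) gives
$$\mathbb E\,H(\rho,\sigma')^2\lesssim\epsilon H(\rho,\sigma)^2+dr/n+b(n).$$
Since $\epsilon\le C_0^{-1/2}$, the first claim follows for $C_0$ large enough.

**Cost of the actions.** By unitary invariance,
$$H(\rho,e^S\sigma e^{-S})\le H(\rho,\sigma)+\|e^{-S}\sqrt\rho\,e^S-\sqrt\rho\|_2\le H(\rho,\sigma)+2\|S\sqrt\rho\|_2.$$
Averaging over signs and using (2),
$$\mathbb E_s\|S\sqrt\rho\|_2^2=\sum_l\eta_l^2(p_i+p_k)\le\frac{2d}n\sum_i\frac{p_i}{q_i}\le2\Lambda\Big(\frac{dr}n+\frac{dh^2}B\Big).$$
Taking the expectation over the counts proves the second claim. ∎

## Appendix C. Proofs of Section 6

### C.1 Proof of Theorem 6

For Haar-random $a$ we have $\mathbb E[\langle a|\rho|a\rangle\,|a\rangle\langle a|]=(I+\rho)/(d(d+1))$, so $\hat\rho$ is unbiased. Fix a unit vector $v$ and let $Y=d(d+1)\,x\,|\langle v|a\rangle|^2$, where $x$ is the outcome. Hölder's inequality, applied to each eigenvector of $\rho$, gives
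$$\mathbb EY^k\le(d(d+1))^k\,\mathbb E|\langle v|a\rangle|^{2k+2}=\frac{(d(d+1))^k(k+1)!}{d(d+1)\cdots(d+k)}\le k!\,2^kd^{k-1}.$$
By Bernstein's inequality, $|\langle v|\hat\rho-\rho|v\rangle|>\Delta/32$ has probability at most $2\exp(-n_*\Delta^2/(C'd))$ for a universal $C'$. Take a union bound over a $1/4$-net of size $9^{2d}$. For a large enough constant in $n_*$, we get $\|\hat\rho-\rho\|\le\Delta/16$ with probability at least $1-1/T$. The initial rounds and the failure event cost at most $n_*+1$.

On the good event, let $u_j$ be $n_j$ times the expected value of $g(a)$ at the start of epoch $j$. Theorem 4 gives $u_{j+1}\le u_j/2+Cd/\Delta$. Since $u_0\le64d$, we have $u_j\lesssim d/\Delta$.

Epoch $j$ has $\Gamma n_j$ rounds, where $\Gamma=1+2\lceil(d-1)/m\rceil\asymp d/m$. Its expected regret is at most $\Gamma(u_j+m)\lesssim d^2/(m\Delta)$. Only $O(\log(2+mT/d^2))$ epochs begin by time $T$. Finally, each list lies in the span of $a$ and at most $m$ directions, so the width is $m$. ∎

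### C.2 Proof of Theorem 7

Let $u_j$ be $n_j$ times the expected value of $H(\rho,\sigma)^2$ at the start of epoch $j$. By Theorem 5,
$$u_0\le2,\qquad u_{j+1}\le u_j/2+C\big(dr+n_jb(n_j)\big).$$
A positive eigenvalue $\mu$ of $\rho$ contributes to $b(n_j)$ only while $n_j<4B^2/\mu$. Hence $\sum_jn_jb(n_j)\le8rB^2$, and $\sum_{j\le J}u_j\lesssim drJ+rB^2$.

Epoch $j$ has $\Gamma n_j$ rounds, where $\Gamma=1+\lceil d(d-1)/m\rceil\le3d^2/m$. The second claim of Theorem 5 now gives
$$\sum_{t\le T}\mathbb E\,H(\rho,\sigma_t)^2\lesssim\frac{d^2}m\big(dr\log T+rB^2\big).$$
With (F1) this proves the infidelity bound.

For fixed $\rho$, eventually $b(n_j)=0$, so $\limsup_j u_j\lesssim dr$. Every round of epoch $j$ has $t\le2\Gamma n_j$, which gives the asymptotic claim.

For the dissipation we compare $D$ with $H^2$, as in [21]. Clipping ensures $\operatorname{Tr}A\le\|M\|_1+d\le3d^2$, so $\sigma_t\succeq I/(3d^2t)$. Let $(\mu_i,v_i)$ and $(\nu_k,w_k)$ be the eigenpairs of $\rho$ and $\sigma_t$. The scalar inequality $x\log x-x+1\lesssim(1+\log_+x)(\sqrt x-1)^2$ gives
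$$D(\rho\|\sigma_t)=\sum_{i,k}|\langle v_i|w_k\rangle|^2\Big(\mu_i\log\frac{\mu_i}{\nu_k}-\mu_i+\nu_k\Big)\lesssim\log(dt)\,H(\rho,\sigma_t)^2.$$
Summing over $t$ completes the proof. ∎

## Appendix D. Minimax lower bounds with quantum memory

### D.1 A family of depolarized states

Let $2\le d'\le d$, and let $P$ project onto the first $d'$ coordinates. For $\theta\in\mathbb R^{d'-1}$ define
$$\psi_\theta=\big(\sqrt{1-|\theta|^2},\,\theta,\,0,\dots,0\big),\qquad\rho_\theta=\Delta|\psi_\theta\rangle\langle\psi_\theta|+(1-\Delta)P/d'.$$
Give the coordinates of $\theta$ independent densities $w^{-1}\cos^2(\pi\theta_i/2w)$ on $[-w,w]$, where $w=1/(2\sqrt{d'-1})$. Then $|\theta|\le1/2$, and
$$\sum_i|\partial_i\psi\rangle\langle\partial_i\psi|\preceq\tfrac43\big(I-|\psi\rangle\langle\psi|\big),\qquad\delta(\psi_\theta,\psi_{\theta'})^2\ge\tfrac34|\theta-\theta'|^2.\tag{8}$$
The first bound holds because the derivatives are orthogonal to $\psi$ and have Gram matrix $I+\theta\theta^{\mathsf T}/(1-|\theta|^2)$. The second holds because any two of these vectors make an angle of at most $\pi/3$.

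Let $J_i$ be the Fisher information of an experiment about $\theta_i$, averaged over the prior, and let $J=\sum_iJ_i$. The van Trees inequality [22] states that $\mathbb E(\hat\theta_i-\theta_i)^2\ge1/(J_i+\pi^2/w^2)$ for every estimator. Summing and using Cauchy–Schwarz gives $\mathbb E|\hat\theta-\theta|^2\gtrsim d'^2/(J+d'^2)$.

For $d'=d$, the state $\rho_\theta$ has gap $\Delta$ and $g(a)=\Delta\,\delta(a,\psi_\theta)^2$. Rounding an action to the nearest member of the family at most doubles its distance from the truth. By (8) and (F1), actions computed from the experiment therefore satisfy
$$\mathbb E\,g(a)\gtrsim\frac{\Delta d^2}{J+d^2}\quad(\text{for }d'=d),\qquad\mathbb E[1-F(\rho_\theta,\sigma)]\gtrsim\frac{\Delta^2d'^2}{J+d'^2}.\tag{9}$$

### D.2 The projector bandit

**Theorem 8.** *For every learner of width $m\ge1$, with any amount of quantum memory, some state with gap $\Delta$ satisfies*
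$$\mathbb E\operatorname{Regret}(T)\gtrsim\frac{d^2}m\log\Big(1+\frac{\Delta mT}{d^2}\Big).$$

*Proof.* Take $d'=d$ and fix the seed. We use the quantum Fisher information
$$\mathcal F_i(\omega)=\sup_{L=L^\dagger}\big\{2\operatorname{Tr}(L\,\partial_i\omega)-\operatorname{Tr}(\omega L^2)\big\}.$$
It does not increase under channels, and it bounds the Fisher information of every measurement. The supremum is attained at the symmetric logarithmic derivative. These derivatives add under tensor products, so for normalized states $\chi_y$,
$$\mathcal F_i\Big(\bigoplus_y\omega_y\otimes\chi_y\Big)=\mathcal F_i\Big(\bigoplus_y\omega_y\Big)+\sum_y\operatorname{Tr}(\omega_y)\,\mathcal F_i(\chi_y).\tag{10}$$

Given the record $y$, let $W$ be the span of the listed actions, with projector $P_W$. All products $\Pi_{a_{s'},x}\Pi_{a_s,x}$ lie in the algebra of operators $L_W+c(I-P_W)$, where $L_W$ is supported on $W$. The round therefore has the same effect on the learner if $\rho$ is replaced by its orthogonal projection $\chi_y$ onto this algebra. This projection is a state.

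The supremum defining $\mathcal F_i(\chi_y)$ is attained at some $L$ in the algebra, and for such $L$ both traces may be computed with $\rho$. Moreover, $L\psi\in W'=W+\mathbb C\psi$. Thus
$$2\operatorname{Tr}(L\,\partial_i\rho)-\operatorname{Tr}(\rho L^2)\le4\Delta\|P_{W'}\partial_i\psi\|\,\|L\psi\|-\Delta\|L\psi\|^2\le4\Delta\|P_{W'}\partial_i\psi\|^2.$$
By (8), $\sum_i\mathcal F_i(\chi_y)\le\frac{16}3\Delta(m+1)$.

By (10) and monotonicity, the experiment producing $a_{t+1}$ has $J\lesssim\Delta mt$. Insert this into (9) and sum over $t=0,\dots,T-1$. The claimed bound holds on average over the prior, and hence for some $\theta$. ∎

### D.3 The tomography bandit

**Theorem 9.** *There is $T_0(d)$ such that, for $1\le r\le d$ and $T\ge T_0(d)$, every learner satisfies*
$$\sup_\rho\mathbb E\operatorname{Infid}(T)\gtrsim dr\log T,\qquad\sup_\rho\mathbb E\operatorname{Diss}(T)\gtrsim dr\log^2T,$$
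*where $\rho$ ranges over states of rank at most $r$. This holds even if each $\sigma_{t+1}$ comes from an arbitrary measurement of $\rho^{\otimes t}$.*

*Proof.* The rate $dr/t$ at a single time is known [8]. We need one prior for all times, and use Assouad's argument.

Let $r'=\min\{r,\lfloor d/2\rfloor\}$ and $k=r'(d-r')\asymp dr$. Let $P_0$ project onto the first $r'$ coordinates, and define
$$A_\theta=\sum_{i\le r'<v}\theta_{iv}\big(|v\rangle\langle i|-|i\rangle\langle v|\big),\qquad P_\theta=e^{A_\theta}P_0e^{-A_\theta},\qquad\rho_\theta=P_\theta/r'.$$
The differential of $\theta\mapsto\sqrt{\rho_\theta}$ at zero is $\sqrt{2/r'}$ times an isometry. So on a small cube $[0,c_d]^k$,
$$|\theta-\theta'|^2/r'\le H(\rho_\theta,\rho_{\theta'})^2\le4|\theta-\theta'|^2/r'.$$
Take the uniform prior on this cube.

**Infidelity.** For $t\ge t_0(d)$, choose $\ell$ between $\frac18\sqrt{r'/t}$ and $\frac14\sqrt{r'/t}$ such that $c_d/(2\ell)$ is an integer. We can write $\theta=\theta_0+\ell\,\mathbf b$, where $\mathbf b$ is uniform on $\{0,1\}^k$ and independent of $\theta_0$. Reveal $\theta_0$ to the learner.

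By (F1) and multiplicativity of fidelity, flipping one bit moves $\rho_\theta^{\otimes t}$ by trace distance at most $2\ell\sqrt{t/r'}\le1/2$. Any estimator therefore misses each bit with probability at least $1/4$. It follows that it misses at least $k/8$ bits with probability at least $1/7$. Rounding an estimate $\sigma$ to the nearest of the $2^k$ states gives, for a universal $c>0$,
$$\Pr\big(H(\rho_\theta,\sigma)^2\ge c\,dr/t\big)\ge1/7.\tag{11}$$
Summing over $t$ and using (F1) proves the first bound.

**Dissipation.** Let $\nu_1\ge\dots\ge\nu_d$ be the eigenvalues of $\sigma$, and let $P_\sigma$ project onto its first $r'$ eigenvectors. Let $p_i\le1/r'$ be the diagonal entries of $\rho_\theta$ in this eigenbasis. Put
$$p=\sum_{i>r'}p_i,\qquad q=\sum_{i>r'}\nu_i,\qquad D=D(\rho_\theta\|\sigma).$$
Data processing under the measurement $\{P_\theta,I-P_\theta\}$ gives $D\ge-\log\operatorname{Tr}(\sigma P_\theta)\ge q$.

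The log-sum inequality gives $\sum_{i\le r'}p_i\log(p_i/\nu_i)\ge(1-p)\log(1-p)\ge-p$. Since $p_i\le1/r'$, we get $\sum_{i\le r'}p_i\log(1/\nu_i)\ge(1-p)\log r'-p$. Therefore
$$D=-\log r'+\sum_ip_i\log\frac1{\nu_i}\ge p\log\frac1{e\,r'q}\ge p\log\frac1{e\,r'D}.$$

Now $2p=H(\rho_\theta,P_\sigma/r')^2$. Applying (11) to the estimator $P_\sigma/r'$ shows that $p\gtrsim dr/t$ with probability at least $1/7$. On this event, either $D\ge t^{-1/2}$ or $D\ge p\log(\sqrt t/(er'))$. For $t$ large in terms of $d$, both cases give $D\gtrsim dr\log t/t$. Summing over $t$ proves the second bound. ∎

## Appendix E. Failure of logarithmic regret without quantum memory

The following theorem extends the square-root barrier of [1, 2] to learners that use superposition within each round.

**Theorem 10.** *Let $\Delta\in(0,1)$ and $2\le r\le d$. Every memoryless learner satisfies*
$$\sup_{\operatorname{gap}(\rho)\ge\Delta}\mathbb E\operatorname{Regret}(T)\gtrsim\min\big\{\Delta T,\sqrt{(1-\Delta)dT}\big\},\qquad\sup_{\operatorname{rank}\rho\le r}\mathbb E\operatorname{Infid}(T)\gtrsim\min\big\{T,\sqrt{rT}\big\}.$$
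*The second bound also holds for $\operatorname{Diss}(T)$.*

*Proof.* Use the family of Appendix D.1, and condition on the seed and the record before a round. Purifying the memory and refining its final measurement to rank one can only increase the Fisher information. An outcome $(x,y)$ then acts on the copy through an operator
$$K=\sum_sc_{x,y,s}\Pi_{a_s,x},\qquad\text{where}\quad\sum_y\overline{c_{x,y,s}}\,c_{x,y,s'}=w_s\mathbf 1\{s=s'\}.$$
Here $w_s$ is the probability of the action $a_s$. The outcome has probability $p\ge(1-\Delta)\|KP\|_2^2/d'$.

We have $\partial_i\rho=[A_i,\rho]$, where $A_i=|\partial_i\psi\rangle\langle\psi|-|\psi\rangle\langle\partial_i\psi|$. By (8), the Gram matrix of the $A_i$ has norm at most $8/3$. Since $\partial_ip=\operatorname{Tr}(A_i[\rho,PK^\dagger KP])$ and $P$ commutes with $\rho$,
$$\sum_i(\partial_ip)^2\le\tfrac83\big\|[\rho,PK^\dagger KP]\big\|_2^2\le\tfrac{32}3\,\|KP\|_2^2\,\|[\rho,K]\|_2^2.$$
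The orthogonality of the coefficients gives
$$\sum_{x,y}\|[\rho,K]\|_2^2=\sum_sw_s\sum_x\|[\rho,\Pi_{a_s,x}]\|_2^2=2\sum_sw_s\|\rho-\mathcal P_{a_s}(\rho)\|_2^2,$$
where $\mathcal P_a$ is the pinching of action $a$.

Only classical information passes between rounds, so Fisher information adds over rounds. At every time up to $T$, therefore,
$$J\lesssim\frac{d'}{1-\Delta}\sum_{t\le T}\mathbb E\|\rho-\mathcal P_{a_t}(\rho)\|_2^2.\tag{12}$$

The pinching $\mathcal P_a$ is the orthogonal projection onto the matrices that commute with the measurement. In the projector bandit, take $d'=d$. Comparing $\rho$ with $\Delta|a\rangle\langle a|+(1-\Delta)I/d$ gives $\|\rho-\mathcal P_a(\rho)\|_2^2\le2\Delta g(a)$. If $R$ is the regret averaged over the prior, (9) and (12) yield
$$R\gtrsim\frac{\Delta Td^2}{d\Delta R/(1-\Delta)+d^2}.$$
This implies the first bound.

In the tomography bandit, take $d'=r$ and $\Delta=1/2$. Comparing $\rho$ with $\sigma$ gives $\|\rho-\mathcal P_\sigma(\rho)\|_2^2\le\|\rho-\sigma\|_2^2\le2(1-F(\rho,\sigma))$. The average cumulative infidelity $R$ thus satisfies $R\gtrsim Tr^2/(rR+r^2)$, which implies the second bound. The statement for dissipation follows from $D\ge1-F$. ∎
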